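\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{proposition}{\underline{Proposition}}[section]
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\nE}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}
\title{A Short Convergence Proof for Non-Coherent Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
NCAirFL is an over-the-air federated learning scheme of Wen, Michelusi, Simeone and Xing that converges at rate $\mathcal{O}(1/\sqrt{T})$ in $T$ rounds on smooth non-convex objectives. This paper gives a self-contained proof of its convergence bound, consisting of one induction, one variance computation and one completed square. The proof gives smaller constants, and it needs no local-drift recursion, no heterogeneity assumption and no restriction on the learning rate. It implies the 2026 version of the theorem in full. It also implies the original 2024 inequality, with its printed constants, under two mild conditions on the channel. Two counterexamples show that the 2024 inequality is false if either condition is dropped.
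\end{abstract}

\section{Introduction}\label{sec:intro}
In over-the-air federated learning, the wireless channel itself adds up the updates of the devices. Building on the energy-based signaling of \cite{michelusi}, \emph{NCAirFL} \cite{wen24} performs this aggregation without instantaneous channel state information. Its main guarantee \cite[Theorem 4.1]{wen24} is a bound on the average squared gradient norm.

The proof sketched in \cite{wen24} has four costly parts:
(\emph{i}) a memory bound imported from \cite[Lemma 3]{basu};
(\emph{ii}) a recursive local-drift bound imported from \cite[Lemma 2]{yang}, which brings in a heterogeneity assumption and a gradient term that must be absorbed by restricting the learning rate;
(\emph{iii}) a conversion from gradients at a virtual sequence to gradients at the true iterates; and
(\emph{iv}) a bound on the detection error, whose proof is omitted.
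Recently, the extended version \cite{wen26} supplied (\emph{iv}), with a different constant and a fourth-moment assumption on the fading. Its convergence statement \cite[Proposition 4.1]{wen26} retains the heterogeneity assumption, the learning-rate restriction and all other constants.

In this paper, we remove (\emph{ii}) and (\emph{iii}), and we prove (\emph{i}) and (\emph{iv}) in a few lines each. Three observations make this possible. First, the dither contracts the transmitted signal as well as the residual, so a single induction bounds both. Second, the receiver noise can be treated as one more device. Third, completing a square around the gradient at the \emph{true} iterate yields that gradient directly. It leaves a drift term for which the triangle inequality is enough, since the result is already dominated by the memory term.

The individual tools are known. The virtual sequence comes from perturbed iterate analysis \cite{mania,stich18,karimireddy}, and it is the one used in \cite{wen24}. References \cite{stich19,yu} bound local drift through second moments of the gradients, and \cite{chen} does the same for a non-coherent scheme without memory. The root-mean-square norm is used in \cite{michelusi}, and a pathwise memory recursion on unsquared norms appears in \cite[Lemma 3]{bystrov}. Detector variances are treated in \cite[Lemma 4.2]{wen26} and \cite[Proposition 1]{chen}; our computation is an instance of the orthogonal decomposition of \cite{hoeffding}. Our contributions are the shorter argument assembled from these tools and the counterexamples in Sec.~\ref{sec:examples}. The latter show that the constant printed in \cite{wen24} is not valid for all channels. No result of the cited works is assumed.

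\section{System Model}\label{sec:model}
This section and the next recall the setting of \cite{wen24}. For a random vector $\mv x$, we write $\nE{\mv x}=(\E\|\mv x\|^2)^{1/2}$. This is the $L^2$ norm, so it obeys the triangle and Cauchy--Schwarz inequalities. The symbol $\odot$ is the entry-wise product, and $(\cdot)^+=\max(0,\cdot)$ acts entry-wise.

\subsection{Learning Protocol}
The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb{R}^d$ from a fixed point $\mv\theta^{(0)}$, where $f_i$ is the loss of device $i\in[n]$. In round $t$, the set $\I^{(t)}\subseteq[n]$ of active devices is uniform among the subsets of size $s=rn$. We call the sequence $\{\I^{(t)}\}$ the \emph{schedule}. As in FedAvg \cite{mcmahan}, device $i$ sets $\mv\theta_i^{(t,0)}=\mv\theta^{(t)}$ and computes
\begin{equation}\label{eq:local}
\mv\theta_i^{(t,q+1)}=\mv\theta_i^{(t,q)}-\eta\hat\nabla f_i(\mv\theta_i^{(t,q)}),\quad 0\le q<Q,
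\end{equation}
where $\hat\nabla f_i$ is a mini-batch gradient. Its model difference is $\mv\Delta_i^{(t)}=\mv\theta^{(t)}-\mv\theta_i^{(t,Q)}$. For the analysis, we define these vectors for the inactive devices too.

\subsection{Communication Model}
An active device encodes its update as a vector $\mv g_i^{(t)}\in\mathbb{R}_+^d$ and sends $x_{i,j}^{(t)}=(\rho^{(t)}g_{i,j}^{(t)}/(\kappa_i\eta))^{1/2}$ on subcarrier $j\in[d]$, where $\kappa_i$ is its large-scale gain. The server observes
\begin{equation}\label{eq:channel}
y_j^{(t)}=\sqrt{\rho^{(t)}}\sum_{i\in\I^{(t)}}h_{i,j}^{(t)}\sqrt{g_{i,j}^{(t)}/\eta}+n_j^{(t)}
\end{equation}
and forms $r_j^{(t)}=(|y_j^{(t)}|^2-\sigma^2)/\rho^{(t)}$. Here $\mv n^{(t)}\sim\mathcal{CN}(\mv 0,\sigma^2\mv I_d)$, and the fading coefficients satisfy
\begin{equation}\label{eq:fading}
\E h_{i,j}^{(t)}=0,\quad \E|h_{i,j}^{(t)}|^2=1,\quad \E(|h_{i,j}^{(t)}|^2-1)^2\le M_h.
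\end{equation}
Rayleigh fading has $M_h=1$. The factor $\rho^{(t)}$ is the largest one allowed by the power constraints
\begin{equation}\label{eq:power}
\tfrac1d\,\E\|\mv x_i^{(t)}\|^2\le P_i,\quad i\in\I^{(t)}.
\end{equation}
The expectation in \eqref{eq:power} may be conditioned on the schedule, as in \cite{wen26}, or averaged over it. In both cases, $\rho^{(t)}$ is a function of $\I^{(0)},\ldots,\I^{(t)}$. We write $\Gamma=\min_{i\in[n]}P_i\kappa_i/\sigma^2$ for the quantity called $\mathrm{SNR}_{\min}$ in \cite{wen24}.

All active sets, mini-batches, fading vectors and noise vectors, and the dithers below, are mutually independent. The entries of one fading vector may be dependent. Independence across rounds and maximality of $\rho^{(t)}$ are implicit in \cite{wen24} and explicit in \cite{wen26}.

\section{Non-coherent AirFL (NCAirFL)}\label{sec:scheme}
The devices and the server share a dither $\mv\phi^{(t)}\in\{-1,1\}^d$ whose entries are i.i.d.\ and equal $1$ with probability $p\in(0,1)$. Starting from the memories $\mv m_i^{(0)}=\mv 0$, NCAirFL sets $\mv v_i^{(t)}=\mv m_i^{(t)}+\mv\Delta_i^{(t)}$ and
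\begin{align}
\mv g_i^{(t)}&=(\mv\phi^{(t)}\odot\mv v_i^{(t)})^+,\label{eq:encode}\\
\mv m_i^{(t+1)}&=\begin{cases}\mv v_i^{(t)}-\mv\phi^{(t)}\odot\mv g_i^{(t)}&\text{if }i\in\I^{(t)},\\ \mv m_i^{(t)}&\text{otherwise},\end{cases}\label{eq:memory}\\
\mv\theta^{(t+1)}&=\mv\theta^{(t)}-\frac{\eta}{s}\,\mv\phi^{(t)}\odot\mv r^{(t)}.\label{eq:global}
\end{align}
The dither enters the analysis through the constants
\[
\lambda=\min(p,1-p),\quad \beta=\sqrt{1-\lambda},\quad c=\frac{\beta}{1-\beta},
\]
and through the following two-sided form of \cite[Lemma 3.1]{wen24}.

\begin{lemma}[Two-Sided Contraction]\label{lem:split}
Let $\mv v$ be a random vector independent of a dither $\mv\phi$, and let $\mv g=(\mv\phi\odot\mv v)^+$. Then $\nE{\mv g}$ and $\nE{\mv v-\mv\phi\odot\mv g}$ are both at most $\beta\nE{\mv v}$.
\end{lemma}
\begin{IEEEproof}
The pair $(g_j,\,v_j-\phi_jg_j)$ equals $(|v_j|,0)$ for one value of $\phi_j$ and $(0,v_j)$ for the other. Given $\mv v$, each value has probability at most $1-\lambda=\beta^2$. Square, take expectations and sum over $j$.
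\end{IEEEproof}

\section{Convergence Analysis of NCAirFL}\label{sec:main}
We need only the following parts of the hypotheses of \cite{wen24,wen26}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}[Bounded Second Moment]\label{as:moment}
The average of $\hat\nabla f_i(\mv\theta_i^{(t,q)})$ over its mini-batch is $\nabla f_i(\mv\theta_i^{(t,q)})$. There is a constant $G>0$ such that $\E\|\hat\nabla f_i(\mv\theta_i^{(t,q)})\|^2\le G^2$ for all $i,t,q$ and every fixed schedule.
\end{assumption}

\begin{theorem}[Convergence]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:moment}, for every $\eta>0$ and $T\ge1$, the iterates of NCAirFL obey
\begin{multline}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mv\theta^{(t)})\|^2\le
\underbrace{\frac{2(f_0-f^*)}{T\eta Q}}_{\text{Initialization}}
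+\underbrace{\frac{\eta LQG^2c^2H}{s^2}}_{\text{Detection}}\\
+\underbrace{\eta LQG^2}_{\text{SGD}}
+\underbrace{\eta^2L^2Q^2G^2\Big(1+\frac{c^2}{r^2}\Big)}_{\text{Drift and memory}},
\end{multline}
where $f_0=f(\mv\theta^{(0)})$ and
\[
H=M_hs+2s(s-1)+4s/\Gamma+1/\Gamma^2 .
\]
\end{theorem}
\begin{IEEEproof}
The complete proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

Taking $\eta$ proportional to $1/\sqrt T$ gives the rate $\mathcal{O}(1/\sqrt T)$. We now recover the published bounds. For $\eta\le1/(\sqrt{240}QL)$, both \cite{wen24} and \cite{wen26} state that
\begin{multline}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mv\theta^{(t)})\|^2\le
\frac{8(f_0-f^*)}{T\eta Q}+\frac{4\eta LG_e^2}{Qs^2}\\
+4\eta LQG^2+40\eta^2QL^2(\sigma_l^2+6Q\sigma_g^2)\\
+\frac{48\eta^2Q^2L^2(1-\lambda^2)G^2}{r^2\lambda^2},
\end{multline}
where $\sigma_l^2$ bounds the mini-batch variance and $\sigma_g^2$ bounds the heterogeneity $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2$. With $\tilde G^2=(8/\lambda^2-6)Q^2G^2$, the values of $G_e^2$ in \cite{wen24} and \cite{wen26} are, respectively,
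\begin{align}
G_e^2&=\tilde G^2\big(s^2+4s/\Gamma+1/(d\Gamma^2)\big),\label{eq:Ge24}\\
G_e^2&=\tilde G^2\big(M_hs+2s(s-1)+2s/\Gamma+1/\Gamma^2\big).\label{eq:Ge26}
\end{align}

\begin{corollary}[Published Bounds]\label{cor:old}
Under Assumptions~\ref{as:smooth} and~\ref{as:moment}, inequality \eqref{eq:old} holds for every $\eta>0$, even without the term in $\sigma_l$ and $\sigma_g$, in both of the following cases:
(\emph{a}) $G_e^2$ is given by \eqref{eq:Ge26};
(\emph{b}) $G_e^2$ is given by \eqref{eq:Ge24}, and
\begin{equation}\label{eq:cond}
M_h\le 6s+2\quad\text{and}\quad s\Gamma\ge 1/28 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Since $c=\beta(1+\beta)/\lambda$ and $\lambda\le1/2$, we have $1\le c^2\le4(1-\lambda)/\lambda^2$. Hence
\[
1+\frac{c^2}{r^2}\le\frac{8(1-\lambda^2)}{r^2\lambda^2}\quad\text{and}\quad c^2Q^2G^2\le\frac{\tilde G^2}{2}.
\]
So \eqref{eq:main} implies \eqref{eq:old} term by term whenever $\tilde G^2H\le8G_e^2$. This is immediate in case (\emph{a}). In case (\emph{b}), it holds because \eqref{eq:cond} gives $H\le8s^2+32s/\Gamma$.
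\end{IEEEproof}

Table~\ref{tab:compare} compares our proof with the argument in the appendix of \cite{wen24}. Our comparison with \cite{wen26} rests on its stated results, and not on its appendices.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{lll}
\hline
\textbf{Ingredient}&\textbf{Reference \cite{wen24}}&\textbf{This paper}\\\hline
Local drift&\cite[Lemma 2]{yang}&Triangle inequality\\
Memory&\cite[Lemma 3]{basu}&$\beta(c+1)=c$\\
Detection error&Proof omitted&Orthogonal sum \eqref{eq:expand}\\
Inner product&Split, convert, absorb&One square \eqref{eq:square}\\
$\sigma_l^2$ and $\sigma_g^2$&Needed&Not needed\\
Learning rate&$\eta\le1/(\sqrt{240}QL)$&Any $\eta>0$\\\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}
The conditions \eqref{eq:cond} hold with a wide margin in the experiments of \cite{wen24}. There $M_h=1$ and $s\ge4$, and the stated power, noise and path loss give $\Gamma>0.39$ at distances up to $100$\,m. The statement of \cite[Theorem 4.1]{wen24}, however, places no condition on $M_h$ or $\Gamma$. In that generality it is false.

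\begin{proposition}[Counterexamples]\label{prop:counter}
Inequality \eqref{eq:old} with the constant \eqref{eq:Ge24} fails on instances that meet all hypotheses of \cite[Theorem 4.1]{wen24} and have
(\emph{a}) $s\Gamma\ge1/28$ and large $M_h$, or
(\emph{b}) Rayleigh fading and small $\Gamma$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

Thus neither condition in \eqref{eq:cond} can be deleted, although we do not claim that the thresholds are sharp. The two examples account for the presence of $M_h$ and the absence of $1/d$ in \eqref{eq:Ge26}. Theorem~\ref{thm:main} and Corollary~\ref{cor:old}(\emph{a}) hold whether or not \eqref{eq:cond} does.

\section{Conclusions}
The convergence bound of NCAirFL follows from smoothness and bounded second moments by a short argument that imports no lemma and applies to every learning rate. The argument gives the theorem of \cite{wen26} in full, with smaller constants. It gives the inequality printed in \cite{wen24} except under very heavy-tailed fading or at very low signal-to-noise ratio, where that inequality can fail.

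\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\delta=\eta QG$. In Steps 1 and 2, the schedule is fixed. The bounds obtained there do not depend on it, so they also hold after averaging over it. We drop the round index when it equals $t$.

\emph{Step 1 (Drift, memory and signal).} For all $i$, $t$ and $q\le Q$,
\begin{equation}\label{eq:bounds}
\nE{\mv\theta_i^{(t,q)}-\mv\theta}\le\delta,\quad \nE{\mv m_i}\le c\delta,\quad \nE{\mv g_i}\le c\delta .
\end{equation}
Indeed, by \eqref{eq:local}, the first vector is a sum of at most $Q$ terms of norm at most $\eta G$. In particular, $\nE{\mv\Delta_i}\le\delta$. If $\nE{\mv m_i}\le c\delta$, then $\nE{\mv v_i}\le(c+1)\delta$, and Lemma~\ref{lem:split} bounds the norms of both $\mv g_i$ and $\mv v_i-\mv\phi\odot\mv g_i$ by $\beta(c+1)\delta=c\delta$. By \eqref{eq:memory}, induction from $\mv m_i^{(0)}=\mv0$ gives \eqref{eq:bounds}.

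\emph{Step 2 (Detection error).} Let $\mv a_i=\mv g_i/\eta$ and $V=cQG$, so that $\nE{\mv a_i}\le V$. The detection error is $\mv e=\mv r-\sum_{i\in\I}\mv a_i$. Since
\[
\frac1d\E\|\mv x_i\|^2=\frac{\rho\,\E\|\mv a_i\|_1}{\kappa_id}\le\frac{\rho V}{\kappa_i\sqrt d},
\]
the value $\rho_0=\sqrt d\,\sigma^2\Gamma/V$ satisfies \eqref{eq:power}. Hence $\rho\ge\rho_0$.\footnote{This is the only use of maximality. Any $\rho^{(t)}\ge\rho_0$ determined by $\I^{(0)},\ldots,\I^{(t)}$ works equally well, and such a value is to be taken if \eqref{eq:power} imposes no limit.}

Regard the noise as device $0$, with fading $\mv h_0=\mv n/\sigma$ and signal $\mv a_0=(\sigma^2/\rho)(1,\ldots,1)^T$. Then $\|\mv a_0\|\le V/\Gamma$ and $\E(|h_{0,j}|^2-1)^2=1$. With $i,k$ ranging over $\I\cup\{0\}$, \eqref{eq:channel} gives
\begin{align}
e_j&=\Big|\sum_ih_{i,j}\sqrt{a_{i,j}}\Big|^2-\sum_ia_{i,j}\nonumber\\
&=\sum_i(|h_{i,j}|^2-1)a_{i,j}\nonumber\\
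&\qquad+\sum_{i<k}2\,\mathrm{Re}(h_{i,j}\overline{h_{k,j}})\sqrt{a_{i,j}a_{k,j}}.\label{eq:expand}
\end{align}
Condition on everything drawn before the fading and noise of round $t$. Each summand in \eqref{eq:expand} averages to zero over any one of the independent coefficients that it contains. Therefore $\mv e$ has conditional mean zero. Moreover, any two distinct summands are orthogonal, because some coefficient occurs in only one of them. Adding their second moments, using $|\mathrm{Re}\,w|\le|w|$, and summing over $j$, we obtain
\begin{align}
\nE{\mv e}^2&\le\|\mv a_0\|^2+M_h\sum_{i\in\I}\nE{\mv a_i}^2+4\sum_{i<k}\E\langle\mv a_i,\mv a_k\rangle\nonumber\\
&\le V^2\Big(\frac1{\Gamma^2}+M_hs+4\binom s2+\frac{4s}{\Gamma}\Big)=V^2H,\label{eq:mse}
\end{align}
where the second line is the Cauchy--Schwarz inequality.

\emph{Step 3 (Descent).} Expectations now include the schedule. They are finite, since the iterates are square-integrable by Steps 1 and 2 and $f$ grows at most quadratically. Define
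\[
\mv z=\mv\theta-\frac1s\sum_{i=1}^n\mv m_i,\qquad
\mv b=\frac1{nQ}\sum_{i=1}^n\sum_{q=0}^{Q-1}\nabla f_i(\mv\theta_i^{(t,q)}).
\]
The terms $\mv\phi\odot\mv g_i$ from \eqref{eq:memory} and \eqref{eq:global} cancel in $\mv z^{(t+1)}$, leaving
\[
\mv z^{(t+1)}=\mv z-\bar{\mv\Delta}-\frac\eta s\,\mv\phi\odot\mv e,\qquad \bar{\mv\Delta}=\frac1s\sum_{i\in\I}\mv\Delta_i .
\]
Here $\nE{\bar{\mv\Delta}}\le\delta$ by Step 1. By Step 2, $\mv\phi\odot\mv e$ has mean zero given $\mv z$ and $\bar{\mv\Delta}$. The set $\I$ is uniform and independent of $(\mv z,\mv\Delta_1,\ldots,\mv\Delta_n)$, and the mini-batch gradients are unbiased, so $\E\langle\nabla f(\mv z),\bar{\mv\Delta}\rangle=\eta Q\,\E\langle\nabla f(\mv z),\mv b\rangle$. Smoothness and \eqref{eq:mse} therefore give
\begin{multline}\label{eq:descent}
\E f(\mv z^{(t+1)})\le\E f(\mv z)-\eta Q\,\E\langle\nabla f(\mv z),\mv b\rangle\\
+\frac{L\delta^2}{2}\Big(1+\frac{c^2H}{s^2}\Big).
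\end{multline}
For any vectors $\mv u,\mv b,\mv w$, expanding $\|\mv u+\mv b-\mv w\|^2\ge0$ shows that
\begin{equation}\label{eq:square}
2\langle\mv u,\mv b\rangle\ge\|\mv w\|^2-\|\mv u-\mv w\|^2-\|\mv b-\mv w\|^2 .
\end{equation}
Take $\mv u=\nabla f(\mv z)$ and $\mv w=\nabla f(\mv\theta)=\frac1n\sum_i\nabla f_i(\mv\theta)$. Assumption~\ref{as:smooth} and \eqref{eq:bounds} give $\nE{\mv u-\mv w}\le Lc\delta/r$ and $\nE{\mv b-\mv w}\le L\delta$. Hence
\[
2\,\E\langle\nabla f(\mv z),\mv b\rangle\ge\E\|\nabla f(\mv\theta)\|^2-L^2\delta^2\Big(1+\frac{c^2}{r^2}\Big).
\]
Insert this into \eqref{eq:descent} and sum over $0\le t<T$, using $\mv z^{(0)}=\mv\theta^{(0)}$ and $f(\mv z^{(T)})\ge f^*$. Division by $T\eta Q/2$ gives \eqref{eq:main}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
This appendix is not needed for the convergence results. Take $n=r=Q=P_1=\kappa_1=1$, $p=1/2$ and $\mv\theta^{(0)}=\mv0$, so that $\Gamma=1/\sigma^2$. We omit the device index. The data set is $\{-1,1\}$, each mini-batch is one uniform sample $\xi$, and the sample loss is
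\[
\ell(\mv\theta;\xi)=\frac1d\sum_{j=1}^d(\sin u_j+\xi u_j),\qquad u_j=\sqrt d\,\theta_j .
\]
Then $f=\frac1d\sum_j\sin u_j$ and $\|\nabla f\|^2=\frac1d\sum_j\cos^2u_j$. The hypotheses of \cite{wen24} hold with $L=\sigma_l=1$, $\sigma_g=0$ and $G^2=2$, and we have $f_0-f^*=1$. Let $\eta=1/N$ and $T=N^2$ for an integer $N\ge16$, so that $\eta\le1/\sqrt{240}$. The right-hand side of \eqref{eq:old} with \eqref{eq:Ge24} becomes
\begin{equation}\label{eq:rhs}
\frac{224}{N}+\frac{328}{N^2}+\frac{832}{N\Gamma}+\frac{208}{Nd\Gamma^2}.
\end{equation}

(\emph{a}) Let $d=1$, $N=1000$ and $\Gamma=1/\epsilon$. Let the fading take each of the values $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$, and the value $0$ otherwise. With probability at least $1-T\epsilon$, the fading vanishes in all $T$ rounds. On that event, the bound $\sigma^2/\rho^{(t)}\le V\epsilon$ from Step 2 gives
\[
\max_{t<T}|\theta^{(t)}|\le\eta V\epsilon\sum_{t<T}\big||n^{(t)}/\sigma|^2-1\big|,
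\]
and the law of the sum does not depend on $\epsilon$. As $\epsilon\to0$, all iterates thus tend to $0$ in probability, and the left-hand side of \eqref{eq:old} tends to $1$. The limit of \eqref{eq:rhs} is below $0.23$.

(\emph{b}) Take Rayleigh fading, $d=N^2$ and $\Gamma=10^4/N$. As $N\to\infty$, \eqref{eq:rhs} tends to $0.0832$. We show that the left-hand side of \eqref{eq:old} has lower limit at least $1/2$.

The entry $v_j$ is the sum of $\eta\xi/\sqrt d$ and a term independent of the fair sign $\xi$. Hence $\E g_j=\frac12\E|v_j|\ge\eta/(2\sqrt d)$, and \eqref{eq:power} forces $\rho\le2\sqrt d$. The deterministic number $\tau=2\eta\sqrt d\,\sigma^2/\rho$ therefore satisfies $\tau\ge\eta/\Gamma=10^{-4}$ in every round.

Given the past and the current mini-batch and dither, $y_j$ is circularly symmetric Gaussian. So $|y_j|^2=(\rho g_j/\eta+\sigma^2)W_j$, where $W_j$ is exponential with mean $1$ and independent of $(u_j,\phi_j,g_j)$. By \eqref{eq:global},
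\[
2u_j^{(t+1)}=2u_j-\tau\phi_j(W_j-1)-2\sqrt d\,\phi_jg_jW_j .
\]
The middle term is independent of $u_j$. Its characteristic function at $1$ has modulus at most $(1+\tau^2)^{-1/2}\le\omega$, where $\omega=(1+10^{-8})^{-1/2}<1$. Put $\chi_t=\frac1d\sum_j|\E\exp(2\mathrm{i}u_j^{(t)})|$. From $|e^{\mathrm{i}x}-e^{\mathrm{i}y}|\le|x-y|$ and \eqref{eq:bounds}, with $c\delta=(2+\sqrt2)\eta$, we get
\[
\chi_{t+1}\le\omega\chi_t+\frac{2}{\sqrt d}\E\|\mv g\|_1\le\omega\chi_t+7\eta .
\]
Thus $\chi_t\le\omega^t+7\eta/(1-\omega)$, and $\frac1T\sum_{t<T}\chi_t\to0$ as $N\to\infty$. Finally, $\cos^2u=(1+\cos2u)/2$ gives $\E\|\nabla f(\mv\theta^{(t)})\|^2\ge(1-\chi_t)/2$, which proves the claim.\hfill$\blacksquare$

\end{document}
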